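# Percentile Optimization for Multi-Class Queueing Systems via a Single Joint Prior: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

In a multi-class clearing queue with finitely many candidate service rates, a controller who distrusts the prior may minimize a percentile of the expected discounted cost. The main theorem of Bren and Saghafian (2018) states that (1) this problem is solved by a finite randomization of policies that are Bayes-optimal for one prior, (2) its value is the Bayes cost at that prior, and (3) randomization is unnecessary if the Bayes cost is differentiable there. We prove all three conclusions, with the prior a joint distribution of the rates, by separating a convex set from a cone. The proof covers every distribution over priors and every optimism level. The prior can be taken independent across classes if policy costs are affine in the class-wise beliefs, as those authors assert, or if policies are initialized at the realized prior. Without such a condition, the independent version is false, as we show with three customers. A second example disproves the asymptotic optimality of their E$c\mu$ rule.

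*Key words*: Model Ambiguity, Percentile Optimization, Bayes Policies

## 1. Introduction

A server facing unknown service rates can learn them while it works. Bayesian control makes the best use of this opportunity, but it requires a prior, which a manager may be unable to specify. Bren and Saghafian (2018), hereafter BS, therefore treat the prior as random and minimize a percentile of the resulting expected cost. Their central structural result, the Chance-Constrained Policy theorem (BS Theorem 2), reduces this robust problem to a Bayesian problem at a single prior.

We give a short proof of this reduction. We represent each policy by its vector of costs under the candidate models. The percentile is a monotone function of this vector, and it commutes with shifts and positive rescalings. These properties yield a convex cone that no policy can enter, and the normal of a separating hyperplane is the required prior. The only outside tools in the proof are finite-dimensional separation, Carathéodory's theorem, and elementary compactness. We need no density, floating body, piecewise-linear approximation, bandit index, or result of BS.

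One qualification is unavoidable. BS take beliefs to be independent across classes, and they also assert that the cost of a fixed policy is linear in the belief. That cost is linear in the *joint* distribution of the rates, but in general it is only multilinear in the class-wise beliefs. We therefore settle each reading of their theorem.

1. With joint priors, the theorem holds in every instance (Theorem 1(i)–(ii)).
2. With independent priors, it holds whenever the asserted linearity holds (Theorem 1(iii)). It also holds if policies are initialized at the realized prior (Proposition 2).
3. With independent priors, fixed policies, and no linearity assumption, it is false (Proposition 3).

We also show that the other theorem of BS, the asymptotic optimality of the E$c\mu$ rule, is false as stated (Proposition 4). Our proof does not depend on it.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the positive results, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the four propositions.

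## 2. Literature Review

Percentile optimization for Markov decision processes is studied by Delage and Mannor (2010). BS apply it to the initial belief, and the statement we prove is theirs. Our references are to their 2018 working paper. We have not seen the online appendix containing their proof, nor checked whether the journal version (Bren and Saghafian 2019) changes the statements, so we make no line-by-line comparison with either.

Our method comes from statistical decision theory. Wald (1950) shows that admissible rules are Bayes, and the textbook proof separates the set of risk vectors from an orthant (Ferguson 1967). Kuzmics (2017) applies this result to ambiguity. That argument produces a prior, but it does not make the Bayes cost equal to the percentile. We obtain the equality by adding one ray to the orthant. The properties of the percentile that we use define the monotone constant-linear functionals of Ghirardato et al. (2004), who relate such functionals to sets of priors through Clarke differentials. We regard our Lemma 1 as a variant of these classical ideas.

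Another route to quantile problems passes through minimax problems. Malyshev and Kibzun (1987) use confidence sets for this purpose, and Kan (2020) uses the kernel of the distribution when losses are linear. For partially observed control with a worst-case initial belief, Bovy et al. (2025) construct optimal mixtures of deterministic policies by linear programming duality. Our argument needs no auxiliary game or set of beliefs.

Both counterexamples draw on bandit theory. The first uses the negatively correlated two-point prior of Feldman (1962). The second uses the fact that it pays to experiment beyond the myopic threshold in Poisson bandits (Keller and Rady 2010).

## 3. The Queueing Control Problem with Parameter Ambiguity

A single preemptive, non-idling server must clear $n$ classes of customers. The initial queue vector $\mathbf X$ is fixed, and we suppress it in the notation. Class $i$ has holding cost $\hat c_i>0$ and an unknown exponential service rate in a finite set $\mathcal M_i\subset(0,\infty)$. The set of models is $\Theta=\prod_i\mathcal M_i$, and the discount rate is $\alpha>0$.

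### 3.1. The Non-Robust Problem

As in BS, we uniformize at a rate $\psi$ exceeding all candidate rates. In model $\theta$, a period spent on class $i$ completes a service with probability $\theta_i/\psi$. The total cost is $\sum_{t\ge0}\beta^t\,\mathbf c\cdot\mathbf X_t$, where $\beta=\psi/(\psi+\alpha)$ and $\mathbf c=\hat{\mathbf c}/(\psi+\alpha)$.

A *deterministic policy* selects a nonempty class as a function of past actions and outcomes. A *randomized policy* draws a deterministic policy at time zero. This includes randomizing in every period, since all coins can be tossed in advance. The *cost vector* $v^\pi\in\mathbb R^\Theta$ lists the expected cost of $\pi$ in each model.

Let $\Delta$ be the simplex of distributions on $\Theta$. For $q\in\Delta$, define
$$
\mathrm V^\pi(q)=q\cdot v^\pi,\qquad \mathrm V(q)=\inf_\pi \mathrm V^\pi(q).
$$
We call $\pi$ *optimal at $q$* if $\mathrm V^\pi(q)=\mathrm V(q)$.

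The belief space $\mathcal B$ of BS consists of lists $\mathbf b=(b_1,\dots,b_n)$, where $b_i$ is a distribution on $\mathcal M_i$. Such a list represents the product distribution $\mathbf b^\otimes\in\Delta$. We write $\mathrm V^\pi(\mathbf b)$ and $\mathrm V(\mathbf b)$ for the values at $\mathbf b^\otimes$. Since the posterior is a sufficient statistic (Smallwood and Sondik 1973), $\mathrm V(\mathbf b)$ is the value of the dynamic program in BS.

### 3.2. The Percentile Objective

Let $\mathbf B$ be a random element of $\mathcal B$ with an arbitrary law $\mathbb P_{\mathbf B}$, and let $\epsilon\ge0$. Define
$$
\rho(v)=\inf\Big\{y\ge\min_\theta v_\theta:\ \mathbb P_{\mathbf B}(\mathbf B^\otimes\cdot v\le y)\ge1-\epsilon\Big\},\qquad
\mathrm Y^\pi=\rho(v^\pi),\qquad \mathrm Y=\inf_\pi \mathrm Y^\pi, \tag{1}
$$
where the last infimum is over all randomized policies. This is program (5)–(6) of BS. Their upper restriction $y\le\max_\theta v_\theta$ is redundant, because that value is always feasible.

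Raising $v$ shrinks the feasible set in (1), while shifting or rescaling $v$ shifts or rescales that set. With vectors ordered coordinatewise, we therefore have
$$
v\le w\ \Rightarrow\ \rho(v)\le\rho(w),\qquad \rho(\lambda v+a\mathbf 1)=\lambda\rho(v)+a\quad(\lambda\ge0,\ a\in\mathbb R). \tag{2}
$$

In (1), the policy is fixed and does not see $\mathbf B$. This is how BS treat policies when they evaluate a policy built for one belief at another. Their definition of "prior-flexible" policies can also be read as letting the policy start from the realized $\mathbf B$. Proposition 2 covers that reading.

## 4. Structure of Optimal Policies under the Percentile Objective

The key step involves neither queues nor probability.

**Lemma 1 (Supporting Prior).** *Let $S\subset\mathbb R^\Theta$ be nonempty, compact, and convex, and let $\rho:\mathbb R^\Theta\to\mathbb R$ satisfy (2). Then $\rho$ has a minimizer $v^*$ on $S$, and there is a $q^*\in\Delta$ with*
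$$
\rho(v^*)=q^*\cdot v^*=\min_{v\in S}q^*\cdot v .
$$

The functional $\rho$ need not be convex. It is enough that the vectors lying strictly below the ray from $\rho(v^*)\mathbf 1$ through $v^*$ form a convex set, and that all of them are better than $v^*$. Applying the lemma to cost vectors gives the main result.

**Theorem 1 (Chance-Constrained Policy).** *For every $\mathbf X$, $\mathbb P_{\mathbf B}$, and $\epsilon\ge0$, the following hold.*

*(i) There are a joint prior $q^*\in\Delta$ and a randomization $\pi^*$ of at most $|\Theta|$ deterministic policies, each optimal at $q^*$, such that*
$$
\mathrm Y^{\pi^*}=\mathrm Y=\mathrm V(q^*).
$$

*(ii) If $\mathrm V$ is differentiable at $q^*$ relative to $\Delta$, then $\pi^*$ can be taken to be a single deterministic policy. The prior $q^*$ may lie on the boundary of $\Delta$.*

*(iii) If every $\mathrm V^\pi$ is affine on $\mathcal B$, then (i) and (ii) hold with some $\mathbf b^*\in\mathcal B$ in place of $q^*$, and with differentiability relative to $\mathcal B$. This applies, in particular, if at most one class has an unknown rate.*

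Part (iii) is BS Theorem 2 under the linearity that BS assert after their Proposition 3. Parts (i) and (ii) require no such assumption. Their proofs also apply unchanged to any other objective satisfying (2), such as conditional value-at-risk.

BS work with rules that depend only on the current queue and belief. The policies in Theorem 1 can be implemented in this form.

**Proposition 1 (Stationary Implementation).** *Each deterministic policy in Theorem 1 can be chosen to depend only on the current queue vector and on the posterior in $\mathcal B$ computed from the uniform prior.*

Under the alternative reading in Section 3.2, no separation argument is needed.

**Proposition 2 (Initialization at the Realized Prior).** *Suppose that policies are measurable rules of the queue and belief, initialized at the realized prior. Let $\mathrm U^\pi(\mathbf b)$ be the expected cost when that prior is $\mathbf b$, and redefine*
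$$
\mathrm Y^\pi=\inf\Big\{y\ge\inf_{\mathcal B}\mathrm U^\pi:\ \mathbb P_{\mathbf B}(\mathrm U^\pi(\mathbf B)\le y)\ge1-\epsilon\Big\}.
$$
*Then there are $\mathbf b^*\in\mathcal B$ and a deterministic rule $\pi^*$, optimal at $\mathbf b^*$, with $\mathrm Y^{\pi^*}=\inf_\pi \mathrm Y^\pi=\mathrm V(\mathbf b^*)$.*

## 5. Limits of the Structural Results

We return to objective (1). Even though every realization of $\mathbf B$ is a product belief, the prior $q^*$ may have to be correlated. If the manager mainly fears that exactly one of two classes is slow, a failure in one class is good news about the other.

**Proposition 3 (Independent Priors Do Not Suffice).** *Let $\mathbf X=(1,1,1)$, $\hat{\mathbf c}=(7,7,4)$, $\alpha=\psi=1$, and $\epsilon=1/4$. Let $\mathcal M_1=\mathcal M_2=\{\delta,1-\delta\}$ and $\mathcal M_3=\{1-\delta\}$. Identify a belief with the probabilities $(p_1,p_2)$ that classes 1 and 2 have the fast rate. Suppose that $\mathbb P_{\mathbf B}$ gives mass at least $2/5$ to each of the $\delta$-neighborhoods of $(1,0)$ and $(0,1)$.*

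*For all sufficiently small $\delta>0$, there is no $\mathbf b\in\mathcal B$ with a randomization $\pi$ of policies optimal at $\mathbf b$ such that $\mathrm Y^\pi=\mathrm Y=\mathrm V(\mathbf b)$.*

The law $\mathbb P_{\mathbf B}$ may have a smooth positive density, so regularity of this kind does not restore the claim.

The E$c\mu$ rule $\pi^{c\mu}$ serves the nonempty class with the largest posterior mean of $\hat c_i\theta_i$. BS Theorem 1 states that its optimality gap vanishes as $\psi\to\infty$. However, a completion carries information about the customers still waiting, and frequent observation does not remove the value of that information.

**Proposition 4 (Persistent E$c\mu$ Gap).** *Let $\mathbf X=(2,1)$, $\hat{\mathbf c}=(1,1)$, $\alpha=1$, $\mathcal M_1=\{1,19\}$, and $\mathcal M_2=\{11\}$. For the uniform prior $\mathbf b$,*
$$
\liminf_{\psi\to\infty}\big(\mathrm V^{\pi^{c\mu}}(\mathbf b)-\mathrm V(\mathbf b)\big)>0 .
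$$

## 6. Conclusion

The reduction of percentile optimization to a single Bayesian problem follows from one separating hyperplane. It uses only the compactness and convexity of the attainable cost vectors, together with the properties in (2). The resulting prior is a joint distribution of the service rates. When two or more classes are ambiguous, a search restricted to independent priors can fail to find it.

## Appendix A. Proof of the Main Theorem

**Proof of Lemma 1.** By (2), $|\rho(v)-\rho(w)|\le\|v-w\|_\infty$, so a minimizer $v^*$ exists. After translating $S$ by a multiple of $\mathbf 1$, we may assume that $\rho(v^*)=0$.

For $\lambda\ge0$ and $r\in(0,\infty)^\Theta$, (2) gives $\rho(\lambda v^*-r)\le-\min_\theta r_\theta<0$. The convex cone formed by these vectors is therefore disjoint from $S$. Disjoint nonempty convex sets in $\mathbb R^\Theta$ can be weakly separated, so there is a $q^*\ne0$ with
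$$
q^*\cdot v\ \ge\ \lambda\,q^*\cdot v^*-q^*\cdot r\qquad\text{for all } v\in S,\ \lambda\ge0,\ r\in(0,\infty)^\Theta .
$$
Letting a coordinate of $r$ grow shows that $q^*\ge0$, so we may normalize $q^*$ to lie in $\Delta$. Taking $\lambda=0$ and $r\to0$ gives $q^*\cdot v\ge0$ on $S$. Letting $\lambda\to\infty$ gives $q^*\cdot v^*\le0$. Hence $\min_{v\in S}q^*\cdot v=q^*\cdot v^*=0$. ∎

**Proof of Theorem 1.** *(i)* The deterministic policies form a countable product of finite sets, with one factor for each history. This product is compact. If two policies agree for $t$ periods, their costs differ by at most $\beta^t\,\mathbf c\cdot\mathbf X/(1-\beta)$. Thus $\pi\mapsto v^\pi$ is continuous, and its image $K$ is compact. The cost vectors of randomized policies form the compact convex set $S=\operatorname{conv}K$.

Lemma 1 now gives $v^*\in S$ and $q^*\in\Delta$ with
$$
\mathrm Y=\rho(v^*)=q^*\cdot v^*=\mathrm V(q^*).
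$$
Write $v^*=\sum_kp_kv_k$ as a finite convex combination, with $v_k\in K$ and $p_k>0$. Each $q^*\cdot v_k$ is at least $\mathrm V(q^*)$, and their average equals $\mathrm V(q^*)$. Hence each $v_k$ belongs to a policy that is optimal at $q^*$. The $v_k$ lie in a hyperplane, so by Carathéodory's theorem at most $|\Theta|$ of them are needed. Let $\pi^*$ draw these policies with probabilities $p_k$.

*(ii)* For $q\in\Delta$, put $q_t=(1-t)q^*+tq$. By differentiability, there is a vector $g$, independent of $q$, such that
$$
\mathrm V(q_t)=(1-t)\mathrm Y+t\,q\cdot g+o(t)\qquad(t\downarrow0). \tag{3}
$$
If $v\in S$ and $q^*\cdot v=\mathrm Y$, then $\mathrm V(q_t)\le(1-t)\mathrm Y+t\,q\cdot v$ for every $q$. By (3), every such $v$ satisfies $g\le v$. In particular, $g\le v^*$.

Now take $q$ uniform, and let $w_t\in K$ be optimal at $q_t$. Since $q^*\cdot w_t\ge\mathrm Y$, (3) gives $q\cdot w_t\le q\cdot g+o(1)$. A limit point $w\in K$ of the $w_t$ therefore satisfies $q\cdot w\le q\cdot g$, and also $q^*\cdot w=\lim\mathrm V(q_t)=\mathrm Y$. The latter equality implies $g\le w$. As $q$ has full support, $w=g$.

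Thus $w$ is the cost vector of a deterministic policy optimal at $q^*$, and $\rho(w)\le\rho(v^*)=\mathrm Y$.

*(iii)* Let $\mathbf e_\theta\in\mathcal B$ be the belief concentrated on $\theta$, and let $\bar q=\sum_\theta q_\theta\mathbf e_\theta\in\mathcal B$ be the list of marginals of $q$. Affinity gives
$$
\mathrm V^\pi(\bar q)=\sum_\theta q_\theta \mathrm V^\pi(\mathbf e_\theta)=\mathrm V^\pi(q)\qquad\text{for every }\pi .
$$
So $q$ and $\bar q$ have the same value and the same optimal policies. Take $\mathbf b^*$ to be the marginals of $q^*$. Since $q\mapsto\bar q$ is affine, differentiability at $\mathbf b^*$ implies differentiability at $q^*$. Finally, if at most one rate is unknown, then $\mathbf b\mapsto\mathbf b^\otimes$ is affine, and so is every $\mathrm V^\pi$. ∎

## Appendix B. Proofs of the Propositions

**Proof of Proposition 1.** A compact convex set in finite dimensions is the convex hull of its extreme points, and those of $S$ lie in $K$. We may therefore take the $v_k$ in part (i) to be extreme. The vector $g$ in part (ii) is also extreme: if it is the midpoint of two points of $S$, both are optimal at $q^*$, so both are at least $g$ and hence equal to $g$. It remains to implement a deterministic policy $\pi$ whose cost vector $v$ is extreme.

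For a history $h$ that $\pi$ can generate, let $L_h\in(0,\infty)^\Theta$ list its probability in each model, and let $w_h$ be the vector of continuation costs. The posterior from the uniform prior is $L_h$ normalized, and it is a product belief. Call the queue vector together with this posterior the *state*.

Suppose that $h$ and $h'$ have the same state, so that $L_{h'}$ is a positive multiple of $L_h$. Replacing the continuation after $h$ by the one after $h'$ changes $v$ by $\beta^{|h|}L_h\circ(w_{h'}-w_h)$, where $\circ$ is the coordinatewise product. The reverse replacement changes $v$ by a negative multiple of the same vector. Both results lie in $K$, so extremality forces $w_h=w_{h'}$.

Thus $w_h$ depends only on the state. For each reachable state, choose one history leading to it and use the action of $\pi$ there. This defines a stationary rule whose one-step evaluation equation is satisfied by $w$. Since $\beta<1$, that equation has a unique bounded solution. The rule therefore has cost vector $v$. ∎

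**Proof of Proposition 2.** Let $\pi^*$ choose the lowest-numbered minimizing action in the discounted Bellman equation. Then $\mathrm U^{\pi^*}=\mathrm V\le\mathrm U^\pi$ on $\mathcal B$ for every $\pi$, so $\pi^*$ minimizes $\mathrm Y^\pi$. Its value lies between $\min_{\mathcal B}\mathrm V$ and $\max_{\mathcal B}\mathrm V$. The function $\mathrm V$ is continuous because cost vectors are uniformly bounded, and $\mathcal B$ is connected. Hence this value equals $\mathrm V(\mathbf b^*)$ for some $\mathbf b^*\in\mathcal B$. ∎

For both counterexamples, note that a class $i$ customer who departs at the end of period $T\in\{1,2,\dots,\infty\}$ costs
$$
\hat c_i(1-\beta^T)/\alpha. \tag{4}
$$

**Proof of Proposition 3.** By (4), the expected cost is $18-G/8$, where $G=\mathrm E\sum_i\hat c_i2^{3-T_i}$ is the *saving*. Label the models $10$, $01$, $11$, and $00$ according to which of classes 1 and 2 are fast. Write $S_\delta$, $\mathrm V_\delta$, and $\mathrm Y_\delta$ to show the dependence on $\delta$. The compactness argument in Appendix A also applies at $\delta=0$.

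*Step 1: Reduction to $\delta=0$.* Couple the systems with parameters $\delta$ and $0$ under the same policy. Their histories differ by period $t$ with probability at most $t\delta$. Their cost vectors therefore differ by $O(\delta)$, uniformly over policies.

Each of the two neighborhoods has mass greater than $1/4$, and together they have mass greater than $3/4$. Thus $\rho(v)=\max(v_{10},v_{01})+O(\delta)$, uniformly over cost vectors and over the permitted laws $\mathbb P_{\mathbf B}$.

If the proposition failed along a sequence $\delta\to0$, compactness would give $\mathbf b=(p_1,p_2)$ and $v\in S_0$ with
$$
\max(v_{10},v_{01})=\min_{w\in S_0}\max(w_{10},w_{01})=\mathrm V_0(\mathbf b)=\mathbf b^\otimes\cdot v. \tag{5}
$$
We show that (5) is impossible. From now on, a fast class completes on its first attempt and a slow class never completes.

*Step 2: The minimax saving is 27.* A policy starting with class 1 saves at most $28+8=36$ in model $10$, and at most $14+4=18$ in model $01$. Both bounds can be attained together, and the second requires serving class 2 immediately after the initial failure. The case of starting with class 2 is symmetric. A policy starting with class 3 saves at most $16+(14+7)/2=26.5$ on average over the two models.

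Thus no policy averages more than $27$, while an equal mixture of the policies saving $(36,18)$ and $(18,36)$ saves $27$ in both models.

Write $v$ as a finite mixture of deterministic policies with positive weights. By (5), each of them averages exactly $27$ over the two models and is optimal at $\mathbf b$. Moreover, the optimal saving at $\mathbf b$ is $27$. Fix one of these policies. By symmetry, we may assume that it starts with class 1 and serves class 2 next after a failure.

*Step 3: No product belief fits.* Let $\tau_i$ be the first period in which class $i$ is tried. It is determined by the rates of the other classes, so under $\mathbf b$ it is independent of the rate of class $i$. The saving of any deterministic policy at $\mathbf b$ is therefore
$$
\mathrm E\big[\,7p_1\,2^{3-\tau_1}+7p_2\,2^{3-\tau_2}+4\cdot2^{3-\tau_3}\big].
$$
The bracket is maximized by assigning the weights $4,2,1$ to the numbers $7p_1,7p_2,4$ in decreasing order. Trying the classes in that order attains this maximum. An optimal policy must therefore attain it on every path of positive probability.

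If $p_1=1$, the maximum is at least $28$. So $p_1<1$, and our policy has $\tau_1=1$, $\tau_2=2$, and $\tau_3\ge3$ with positive probability. Maximality on this path forces $7p_1\ge4$ and $7p_2\ge4$. The optimal saving is then at least $4(4+2+1)=28$, which contradicts Step 2. ∎

**Proof of Proposition 4.** By (4), the expected cost is $3$ minus the saving $\mathrm E\sum\beta^T$, where the sum is over the three customers. Condition on the class 1 rate $\mu\in\{1,19\}$. For every $\psi>19$, the expected discount factor over one complete service is $\varphi=\mu/(1+\mu)$ for class 1 and $\gamma=11/12$ for class 2.

Since $11$ exceeds the prior mean $10$, the E$c\mu$ rule clears class 2 first. It saves $W=\gamma(1+\varphi+\varphi^2)$.

Consider instead trying class 1 for up to $k$ periods. If a completion occurs, finish class 1 and then serve class 2. Otherwise, clear class 2 and then class 1. With $z=\beta(1-\mu/\psi)=(\psi-\mu)/(\psi+1)$, this policy saves
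$$
(1-z^k)(\varphi+\varphi^2+\varphi^2\gamma)+z^kW=W+(1-z^k)(1+\varphi)(\varphi-\gamma).
$$
The factor $(1+\varphi)(\varphi-\gamma)$ equals $-5/8$ when $\mu=1$ and $13/200$ when $\mu=19$.

Take $k=\lfloor h\psi\rfloor$ for a fixed $h>0$. As $\psi\to\infty$, the expected gain over the E$c\mu$ rule tends to
$$
f(h)=\frac12\left[\frac{13}{200}\big(1-e^{-20h}\big)-\frac58\big(1-e^{-2h}\big)\right].
$$
Since $f(0)=0$ and $f'(0)=1/40$, we have $f(h)>0$ for small $h>0$. The lower limit of the optimality gap is at least this value. ∎
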